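# Exact free energy of high-rank tensor completion on deterministic sampling graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Bayes-optimal inference of a tensor of rank $M\to\infty$ from noisy entries indexed by a hypergraph with degrees of order $M$. Cavaliere, Nagasawa, Yokoi, Obuchi and Yoshino predicted the free energy by the replica method, for random regular hypergraphs larger than every power of $M$. We prove that the site-dependent form of their functional is exact on fixed hypergraphs, without randomness, regularity or expansion. For the ordinary CP model it suffices that two vertices share at most one edge and $o(M)$ neighbours, and $o(M)$ cannot be replaced by $\delta M$. With random spreading factors it suffices that two vertices share $o(M)$ edges, which allows full observation. The prior is any centred law of unit variance.

## 1 Introduction

The task is to infer vectors $x_1,\dots,x_N\in\mathbb R^M$ with i.i.d. entries from the observations
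$$
y_e\sim P_{\rm out}(\cdot\mid T_e),\qquad T_e=\frac1{\sqrt M}\sum_{\mu=1}^M F_{e\mu}\prod_{i\in e}x_{i\mu},\qquad e\in E. \tag{1}
$$
Here $E$ is a hypergraph whose degrees are $O(M)$. The known factors $F_{e\mu}$ either equal $1$ (the *deterministic model*, that is, CP decomposition) or are i.i.d. and centred (the *random model*).

Cavaliere et al. [1] take $E$ to be random and $\alpha M$-regular. They derive a replica free-energy functional by a cumulant expansion, in which loop terms are dropped on the assumption that $N$ exceeds every power of $M$. The derivation is not rigorous. They also point out that real sampling patterns are far from regular.

Our aim is to prove the formula for a given sampling pattern. We show that the mutual information is the minimum of a functional with one overlap per vertex, under a condition involving only pairs of vertices. The result covers irregular degrees, hypercubic lattices, algebraic designs and disconnected graphs. For the ensemble of [1] it needs only $N/M\to\infty$. We also prove that the formula fails on graphs with too many 4-cycles.

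On a fixed graph the vertices are not exchangeable, and there is no fresh random edge on which to test the posterior. Moreover, the degree is comparable to the rank, so each vertex poses a high-dimensional inference problem of its own. The proof has three parts.

1. After a small pinning, the posterior mean is close to a smooth function of the disorder whose Jacobian has essentially bounded singular values. Hence its entries on a typical neighbourhood are nearly independent.
2. For the random model, this determines the information carried by one edge. A maximum principle over subgraphs then gives the free energy.
3. The random factors are removed one vertex at a time, using a central limit theorem for the whole vector of cavity fields at that vertex.

Section 2 states the results, and Sections 3–5 carry out the three parts. Section 6 treats specific graphs and Section 7 concludes. The appendices contain analytic tools and an approximation argument.

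## 2 Formulation and Related Work

### 2.1 Model and quantities of interest

Let $V=\{1,\dots,N\}$. The edges are distinct subsets of $V$ with between $2$ and $p$ elements, so the mixed models of [1] are included. Two vertices are *neighbours* if some edge contains both. For a set $e$ we write $x_{e\mu}=\prod_{i\in e}x_{i\mu}$ and $q_e=\prod_{i\in e}q_i$.

Besides $Y=(y_e)$ we allow side information $S_{i\mu}=\sqrt{t_i}\,x_{i\mu}+z_{i\mu}$, with standard normal noise and $0\le t_i\le t_{\max}$. The model of [1] has $t=0$. We let $M\to\infty$, with $N$, $E$ and $t$ depending arbitrarily on $M$.

#### 2.1.1 Technical assumptions

1. The prior has mean $0$ and variance $1$. In the random model, so does the law of $F_{e\mu}$.
2. Every vertex lies in at most $\Delta M$ edges, with $\Delta$ fixed.
3. The output is real, and $P_{\rm out}(B\mid\cdot)$ is continuous almost everywhere for each Borel set $B$. Also $\limsup_M I(T_e;y_e)\le I(g;y)<\infty$, where $g$ is standard normal and $y\sim P_{\rm out}(\cdot\mid g)$.

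Assumption 3 holds for Gaussian noise, $y=\lambda T+w$, and for the sign output.

#### 2.1.2 The free-energy functional

Let $I_{\rm in}(r)=I(x;\sqrt r\,x+z)$. For $q,Q\in[0,1]$ set
$$
\Lambda(q)=\sup_{r\ge0}\Big\{I_{\rm in}(r)-\frac{r(1-q)}2\Big\},\qquad \Psi(Q)=I(g_0;y),
$$
where $y\sim P_{\rm out}(\cdot\mid\sqrt Q\,g_0+\sqrt{1-Q}\,g_1)$ and $g_0,g_1$ are independent standard normals. For $q\in[0,1]^N$ define
$$
\mathcal F(q)=\sum_{i\in V}\Big[\Lambda(q_i)+\frac{t_i(1-q_i)}2\Big]+\frac1M\sum_{e\in E}\big[\Psi(1)-\Psi(q_e)\big]. \tag{2}
$$
At $t=0$, the two sums are the entropic and interaction parts of the functional of [1], up to constants, in Bayes-optimal replica-symmetric form and before spatial homogeneity is imposed.

### 2.2 Main results

**Theorem 1.** *Let $\kappa_M\to0$. Suppose that one of the following holds.*

*(a) The model is random, and any two vertices lie in at most $\kappa_MM$ common edges.*

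*(b) The model is deterministic, and any two vertices lie in at most one common edge and have at most $\kappa_MM$ common neighbours.*

*Then, uniformly in $N$, $E$ and $t$,*
$$
\frac1M I(X;Y,S\mid F)=\min_{q\in[0,1]^N}\mathcal F(q)+o(N). \tag{3}
$$

Deleting an edge changes each side of (3) by $O(1/M)$. So the hypotheses need hold only after deleting $o(NM)$ edges.

**Theorem 2.** *Let $p=2$, $F\equiv1$, $t=0$ and $\mathbb Ex^6<\infty$. Take Gaussian noise with $0<\lambda^2\le1/(\Delta\,\mathbb Ex^4)$. If (3) holds along a sequence of graphs, then these graphs have $o(NM^3)$ four-cycles.*

### 2.3 Related work

#### 2.3.1 Rigorous replica formulas

Spiked tensor models of fixed rank were solved in [2, 3]; see also [4]. Inhomogeneous noise is treated in [5] and channel universality in [6]. Barbier, Ko and Rahman [7] allow rank $o(\sqrt{\log N})$ in the spiked Wigner model. In these models the number of available entries per vertex is much larger than the rank.

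Xu et al. [8] treat matrices of extensive rank, using random sensing matrices that satisfy a uniform central limit theorem. Entrywise sampling does not satisfy that hypothesis. The scalar functions in (2) are those of generalized linear models [9].

#### 2.3.2 Fixed patterns and loops

Completion from expander patterns was studied in [10], with error bounds rather than exact limits. Loop corrections at extensive rank were identified in [11]. Short cycles also govern the total variation distance between masked Wishart and Gaussian matrices [12], and the proof of Theorem 2 likewise uses a 4-cycle statistic.

#### 2.3.3 Methods

Pinning comes from [13, 14]. Section 4.2 is a discrete comparison argument in the spirit of the Hamilton–Jacobi method [3], combined with the monotonicity of maximizers from [15]. We also use the Lindeberg principle as in [16], Gaussian interpolation controlled by gradients as in [17], and continuity of entropy under transport as in [18].

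## 3 Posterior Means after Pinning

Sections 3–5 treat the *finite case*: $x$, $F$ and $y$ take finitely many values, and $P_{\rm out}(y\mid\cdot)\ge c_0>0$ is smooth with bounded derivatives. Appendix B reduces Theorem 1 to this case.

### 3.1 Basic formalism

A *system* is a model (1) with degrees at most $\Delta M$ and bounded $t$, in which each edge is either *plain* ($F_e\equiv1$) or carries random factors. Two plain edges must share at most one vertex.

Reveal ("pin") each entry $x_a$, $a=(i,\mu)$, independently with probability $\xi$. Let $\mathcal D$ consist of $F$, $Y$, $S$ and the pins. Put
$$
m=\mathbb E[X\mid\mathcal D],\qquad q_i=\mathbb E\,m_{i\mu}^2,\qquad n=NM.
$$
The joint law is invariant under permutations of the columns $\mu$.

Fix $\epsilon\in(0,1/4)$. A bar denotes the average over $\xi\in[\epsilon,2\epsilon]$. The letter $\varpi$ denotes a function tending to $0$ at $0$. Both $\varpi$ and constants $C$ may change from line to line and may depend on $\epsilon$, but not on $M$ or the graph.

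By Pinsker's inequality, for bounded $f,g$,
$$
\mathbb E\,{\rm Cov}(f(x_A),g(x_B)\mid\mathcal G)^2\le C\,I(x_A;x_B\mid\mathcal G),
$$
$$
\mathbb E\big(\mathbb E[f(x_a)\mid\mathcal G,W]-\mathbb E[f(x_a)\mid\mathcal G]\big)^2\le C\,I(x_a;W\mid\mathcal G).
$$
We use these two bounds without further comment.

**Lemma 1.** *Let $(X,W,W')$ be independent of the pinning pattern. Let $\mathcal G$ consist of $W$ and the pins, and put $\iota_{ab}=I(x_a;x_b\mid\mathcal G)$.*

*(i) $\overline{\sum_aI(x_a;W'\mid\mathcal G)}\le\epsilon^{-1}I(X;W'\mid W)$. In particular, $\overline{\sum_b\iota_{ab}}\le H(x)/\epsilon$.*

*(ii) If $A,B$ are disjoint sets of entries with $|A|+|B|\le4p$, then $I(x_A;x_B\mid\mathcal G)\le\epsilon^{-4p}\sum_{a\in A,b\in B}\iota_{ab}$.*

*Proof.* Adding $a$ to a pinned set $P$ lowers $I(X;W'\mid W,x_P)$ by $I(x_a;W'\mid W,x_P)$. Therefore
$$
-\frac d{d\xi}I(X;W'\mid\mathcal G)=\frac1{1-\xi}\sum_aI(x_a;W'\mid\mathcal G), \tag{4}
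$$
which gives (i).

For (ii), the chain rule writes the left side as a sum of terms $I(x_a;x_b\mid x_K,\mathcal G)$ with $|K|\le4p$. The set $K$ is pinned with probability at least $\epsilon^{4p}$, so each term is at most $\epsilon^{-4p}\iota_{ab}$. ∎

**Lemma 2.** *Let $h\le1/4$. For each $\xi$, let $W$ be any random variable, possibly depending on the pins, with $I(X;W\mid\mathcal D)\le hn$. Then $\overline{\sum_aI(x_a;W\mid\mathcal D)}\le C\sqrt h\,n$.*

*Proof.* The function $H_\xi=\sum_aH(x_a\mid\mathcal D)$ is nonincreasing and at most $Cn$. Add fresh pins at a rate uniform in $[0,\sqrt h]$. The chain rule and (4), applied to the fresh pins, give
$$
\sum_aI(x_a;W\mid\mathcal D)\le H_\xi-H_{\xi+\sqrt h}+\sqrt h\,n.
$$
Now average over $\xi$. ∎

### 3.2 Stability under changes of the disorder

We generate the system from one standard Gaussian vector $\omega$. It has one coordinate for each $x_a$, each $z_a$, each pinning decision, each output and each random factor. Discrete variables are obtained by thresholding their coordinates. The thresholds for $y_e$ are Lipschitz functions of $T_e$.

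Let $\omega_F$ be the block of coordinates that generates $F$. There are $O(n)$ other coordinates. We may include $\omega_F$ in $\mathcal D$ without changing the posterior. For each $\xi$, the posterior mean is then a bounded function $m(\omega)$.

**Lemma 3.** *For each $\xi$, let $\omega,\omega'$ be coupled standard Gaussian vectors such that:*

- *$\mathbb E|\omega-\omega'|^2\le\eta n$ on the coordinates outside $\omega_F$;*
- *$\mathbb E\sum_e|T_e-T_e'|\le\eta n$;*
- *either $\mathbb E|\omega_F-\omega_F'|^2\le\eta n$, or $\omega_F$ is independent of $\omega'$ given $\omega_F'$.*

*Then $\overline{\mathbb E|m(\omega)-m(\omega')|^2}\le\varpi(\eta)n$.*

*Proof.* Primes denote objects generated by $\omega'$. A discrete variable can change only if its coordinate or a threshold moves by more than $\eta^{1/4}$, or if the coordinate starts within $2\eta^{1/4}$ of a threshold. So $X$, $Y$ and the pins differ from their primed versions in at most $\varpi(\eta)n$ places on average. Also $\mathbb E|S-S'|^2\le\varpi(\eta)n$.

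Write $\|\cdot\|^2=\overline{\mathbb E|\cdot|^2}/n$. Obtain $\tilde{\mathcal D}$ from $\mathcal D$ by replacing $S$ and $\omega_F$ (hence $F$) with versions $\tilde S$ and $\tilde\omega_F$ that carry independent additive $N(0,\delta)$ noise. Let $\tilde m=\mathbb E[X\mid\tilde{\mathcal D}]$. The chain rule gives
$$
I(X;S,\omega_F\mid Y,\tilde S,\tilde\omega_F)\le I(X;S\mid\tilde S)+I(Y;\omega_F\mid X,\tilde\omega_F).
$$
The first term is at most $C\delta n$. The second is at most $C\sum_e\mathbb E\,{\rm Var}(T_e\mid X,\tilde\omega_F)\le\varpi(\delta)n$. By Lemma 1(i), $\|m-\tilde m\|\le\varpi(\delta)$.

Next we claim that
$$
I(X';\tilde{\mathcal D}\mid\mathcal D')\le\varpi(\eta)n/\delta.
$$
Apply the chain rule to $\tilde\omega_F$, then $\tilde S$, then the discrete data. The formula for the divergence between Gaussians bounds the first two terms by $\mathbb E|\omega_F-\omega_F'|^2/2\delta$ and $\mathbb E|S-S'|^2/2\delta$. In the conditionally independent case, the first term is zero instead. Lemma A1 bounds the third term.

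Let $\hat m=\mathbb E[X\mid\tilde{\mathcal D},\mathcal D']$. Lemma 2 and the smallness of $\|X-X'\|$ show that $\|\hat m-m'\|\to0$ as $\eta\to0$ with $\delta$ fixed. Finally,
$$
\|\hat m-\tilde m\|^2=\|\hat m\|^2-\|\tilde m\|^2,\qquad\|m'\|=\|m\|.
$$
So $\|\hat m-\tilde m\|$ is small too. Let $\eta\to0$ and then $\delta\to0$. ∎

For $\sigma\in(0,1)$ put $m^\sigma(g)=\mathbb E\,m(\sqrt{1-\sigma^2}\,g+\sigma Z)$, with $Z$ standard Gaussian. Let $J(g)$ be its Jacobian. Each row of $J$ has norm at most $C/\sigma$.

Let $\Pi(g)$ project onto the right singular vectors of $J(g)$ with singular value above $\tau$. Write $J^1=J\Pi$ and $J^0=J-J^1$, so that $\|J^0\|_{\rm op}\le\tau$.

**Lemma 4.** *We have $\overline{\mathbb E|m-m^\sigma|^2}\le\varpi(\sigma)n$ and $\overline{\mathbb E\|J^1\|_F^2}\le\sigma^{-2}\varpi(1/\tau)n$.*

*Proof.* For the first bound, use Jensen's inequality and Lemma 3 with $\omega'=\sqrt{1-\sigma^2}\,\omega+\sigma Z$. Here $\mathbb E(T_e-T_e')^2=2-2\,\mathbb E[FF']\,\mathbb E[xx']^{|e|}\le\varpi(\sigma)$.

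For the second, take independent standard Gaussians $g,Z,Z'$, let $\Pi=\Pi(g)$, and set
$$
\omega^\theta=\sqrt{1-\sigma^2}\,g+\sigma\big[(1-\Pi)Z+\cos\theta\,\Pi Z+\sin\theta\,\Pi Z'\big],\qquad0\le\theta\le\pi/2.
$$
Every $\omega^\theta$ is standard Gaussian. Since ${\rm rank}\,\Pi\le Cn/(\sigma\tau)^2$, the velocity satisfies $\mathbb E|\dot\omega^\theta|^2\le Cn/\tau^2$.

We check the second hypothesis of Lemma 3 for the two endpoints. Approximate the step functions generating $x$ and $F$, within $\gamma$ in $L^2$, by centred, bounded, smooth Lipschitz functions. At either endpoint this changes $T_e$ by $O(\gamma)$ in $L^2$.

For the smoothed variables, consider the matrix $A_i=(F_{e\mu}x_{e\setminus i,\mu})_{e\ni i,\,\mu\le M}$. Its plain rows have independent, centred, bounded entries. The same holds for its other rows conditionally on $X$. A $k\times l$ matrix with such entries has expected squared operator norm $O(k+l)$ [19, Theorem 4.4.5]. Hence
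$$
\mathbb E\sum_e|\dot T_e|\le C_\gamma\,\mathbb E\Big[\sum_i\|A_i\|_{\rm op}|\dot x_i|+\sum_e|\dot F_e|\Big]\le C_\gamma\sqrt{n\,\mathbb E|\dot\omega^\theta|^2}\le C_\gamma n/\tau.
$$
Integrating over $\theta$, we see that Lemma 3 applies with $\eta=\varpi(1/\tau)$.

Given $g$, the vector $\omega^{\pi/2}$ is independent of $\Pi Z$. Thus
$$
J^1(g)=\frac{\sqrt{1-\sigma^2}}\sigma\,\mathbb E\big[(m(\omega^0)-m(\omega^{\pi/2}))(\Pi Z)^\top\,\big|\,g\big].
$$
Bessel's inequality completes the proof. ∎

### 3.3 Product structure

Call a family $(K_l)$ of vertex sets *$R$-scattered* if every vertex lies in at most $CR$ of the sets and every pair of distinct vertices lies in $o(R)$ of them.

Let $d_1$ be the transport distance between laws for the $\ell^1$ cost. Let $m^\otimes$ have independent entries with the same marginals as $m$. A subscript $K$ restricts an array to $K\times\{1,\dots,M\}$.

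**Proposition 5.** *For an $R$-scattered family, $\overline{\sum_ld_1(m_{K_l},m^\otimes_{K_l})}=o(Rn)$.*

*Proof.* By Lemma 4, replacing $m$ by $m^\sigma$ in both arrays costs $\varpi(\sigma)Rn$. So it suffices to treat $m^\sigma$ for fixed $\sigma$.

*Decoupling the vertices.* Let $g,g^1,\dots,g^N$ be independent standard Gaussians and put $g_\theta^j=\sqrt\theta\,g+\sqrt{1-\theta}\,g^j$. Let $J_j$ be the block of rows of $J$ that belongs to vertex $j$. For a test function $\varphi$ as in Lemma A2, Gaussian integration by parts gives
$$
\frac d{d\theta}\mathbb E\,\varphi\big((m_j^\sigma(g_\theta^j))_{j\in K}\big)=\frac12\sum_{j\ne k\in K}\mathbb E\big\langle\partial_j\partial_k\varphi,\ J_j(g_\theta^j)J_k(g_\theta^k)^\top\big\rangle. \tag{5}
$$
Put $c_{jk}=\mathbb E\|J_j^0(g_\theta^j)J_k^0(g_\theta^k)^\top\|_F^2$. The law of the pair $(g_\theta^j,g_\theta^k)$ is the same for all $k\ne j$. Therefore
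$$
\sum_{k\ne j}c_{jk}\le\tau^2\,\mathbb E\|J_j\|_F^2\le C\tau^2M/\sigma^2.
$$
With its diagonal blocks removed, the Hessian of $\varphi$ has operator norm at most $2$ and Frobenius norm at most $\sqrt{|K|M}$. So (5) is bounded in absolute value by
$$
\Big(|K|M\sum_{j\ne k\in K}c_{jk}\Big)^{1/2}+\frac C\sigma\Big(|K|M\,\mathbb E\|J_K^1\|_F^2\Big)^{1/2}.
$$
Sum over the family and average over $\xi$. By Cauchy–Schwarz, scatteredness and Lemma 4, the total is at most
$$
(\tau/\sigma)\,o(Rn)+\sigma^{-2}\varpi(1/\tau)Rn.
$$
Let $M\to\infty$ and then $\tau\to\infty$. By Lemma A2, making the vertices independent costs $o(Rn)$ in $d_1$.

*Decoupling the components of one vertex.* For a 1-Lipschitz function $f$, the Gaussian Poincaré inequality gives
$$
{\rm Var}\Big(\frac1M\sum_\mu f(m^\sigma_{j\mu})\Big)\le\frac{\mathbb E\|J_j\|_{\rm op}^2}M\le\frac{2\tau^2+2\,\mathbb E\|J_j^1\|_F^2}M.
$$
This tends to zero on average over $j$ and $\xi$, in the same order of limits. Taking a finite net of functions $f$, we find that the empirical measure of $m_j^\sigma$ is close to its mean in $d_1$. The same is true of an i.i.d. vector with that marginal.

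Both vectors are exchangeable. Sort them and apply a common uniform permutation. This couples them at average cost $o(M)$. ∎

## 4 Free Energy of the Random Model

Assume hypothesis (a), and define
$$
\Phi_E(t,\xi)=\frac12\sum_it_i+\frac1M\Big[\sum_{e\in E}I(T_e;y_e)-I(X;\mathcal D)\Big].
$$
Let $\mathcal D^e$ be $\mathcal D$ without $y_e$. The I-MMSE identity [20] and the chain rule give
$$
\partial_{t_i}\Phi_E=q_i/2,\qquad M(\Phi_E-\Phi_{E\setminus e})=I(y_e;\mathcal D^e). \tag{6}
$$
Both right sides are nondecreasing in $t$ and $\xi$.

### 4.1 Interaction part

**Proposition 6.** $\overline{\sum_{e\in E}|I(y_e;\mathcal D^e)-\Psi(q_e)|}=o(n)$.

*Proof.* Draw independent posterior samples $x^1,x^2$, and let $O_e=M^{-1}\sum_\mu x^1_{e\mu}x^2_{e\mu}$. The following approximations hold with $L^1$ errors whose sum over $e$, averaged over $\xi$, is $o(n)$:
$$
O_e\approx\frac1M\sum_\mu\mathbb E[x_{e\mu}\mid\mathcal D]^2\approx\frac1M\sum_\mu\prod_{i\in e}m_{i\mu}^2\approx q_e.
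$$
For the first, Lemma 1 gives $\overline{\sum_\nu\mathbb E\,{\rm Cov}(x_{e\mu},x_{e\nu}\mid\mathcal D)^2}\le C$. The second follows from Lemma 1 because each pair of vertices lies in $o(M)$ edges. The third is Proposition 5 for the $M$-scattered family $E$, followed by the law of large numbers.

The posterior given $\mathcal D^e$ is at most $1/c_0$ times the posterior given $\mathcal D$. So $O_e\approx q_e$ also holds for samples $x^1,\dots,x^k$ drawn given $\mathcal D^e$. Their self-overlaps tend to $1$, since each sample has the prior as its marginal law.

These samples are independent of $F_e$. By the central limit theorem in $F_e$, the vector $(T_e(x^1),\dots,T_e(x^k))$ is asymptotically Gaussian, with unit variances and covariances $q_e$. This determines the moments
$$
\mathbb E\,\mathbb P(y_e=y\mid\mathcal D^e)^k=\mathbb E\prod_{a\le k}P_{\rm out}(y\mid T_e(x^a)).
$$
They match those of $\mathbb P(y\mid g_0)$ in the definition of $\Psi(q_e)$. To conclude, approximate $u\log u$ uniformly by polynomials. ∎

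### 4.2 Total free energy

For $G\subset E$ and $t\in\mathbb R^N$ put
$$
\mathcal B_G(t;q)=\sum_i\Big[\frac{t_iq_i}2-\Lambda(q_i)\Big]+\frac1M\sum_{e\in G}\Psi(q_e),\qquad\mathcal B_G(t)=\max_q\mathcal B_G(t;q).
$$
Since $I(T_e;y_e)\to\Psi(1)$, formula (3) at a field $t^0$ says that $\Phi_E(t^0,0)=\mathcal B_E(t^0)+o(N)$.

Convex duality gives $\Phi_\emptyset(t,0)=\mathcal B_\emptyset(t)$ for $t\ge0$. Adding an edge raises either function by an amount in $[0,C/M]$. Also $|\Phi_G(t,\xi)-\Phi_G(t,0)|\le C\xi N$.

By Lemma A4, $\Psi$ is convex, nondecreasing and Lipschitz. If all $q_i$ are nondecreasing functions of one parameter, then Jensen's inequality and Chebyshev's sum inequality give, for averages over that parameter,
$$
{\rm avg}\ \Psi\Big(\prod_{i\in e}q_i\Big)\ge\Psi\Big(\prod_{i\in e}{\rm avg}\ q_i\Big). \tag{7}
$$

Fix a small $\eta>0$ and take $\epsilon=\eta^3$. In this subsection $C$ does not depend on $\eta$. We optimize over $G\subset E$ and $t\in t^0+[0,\eta^{-2}]^N$, with the penalty
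$$
P(G,t)=\eta\sum_i(t_i-t_i^0)+\sqrt\eta\,|G|/M.
$$
In both problems below, comparison with $(\emptyset,t^0)$ shows that $P\le CN$ at the optimum. Hence all but $C\eta N$ coordinates are *free*, meaning at distance at least $1$ from the upper face of the box.

**Lower bound.** Let $q^*$ maximize $\mathcal B_E(t^0;\cdot)$, and let $(G,t)$ minimize
$$
\overline{\Phi_G}(t)-\mathcal B_G(t;q^*)+P(G,t).
$$
Increasing a free coordinate shows that $\overline{q_i}\ge q_i^*-2\eta$. Thus $\sum_i(q_i^*-\overline{q_i})_+\le C\eta N$.

Deleting $e\in G$ shows that $\overline{I(y_e;\mathcal D^e)}\le\Psi(q_e^*)-\sqrt\eta$. On the other hand, Proposition 6 for $G$ and (7) give
$$
\sum_{e\in G}\overline{I(y_e;\mathcal D^e)}\ge\sum_{e\in G}\Psi(q_e^*)-C\eta n-o(n).
$$
So $|G|\le C\sqrt\eta\,n$ for large $M$, and the minimum value is at least $-C\sqrt\eta\,N$. Evaluating the objective at $(E,t^0)$ yields
$$
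\Phi_E(t^0,0)\ge\mathcal B_E(t^0)-C\sqrt\eta\,N.
$$

**Upper bound.** Put $\hat{\mathcal B}_G(t)=\eta^{-1}\int_0^\eta\mathcal B_G(t+\zeta\mathbf1)\,d\zeta$, and let $(G,t)$ maximize
$$
\Phi_G(t,0)-\hat{\mathcal B}_G(t)-P(G,t).
$$
Let $q^*(\zeta)$ maximize $\mathcal B_G(t+\zeta\mathbf1;\cdot)$. By Lemma A5, $q^*(\zeta)$ is nondecreasing. Let $\hat q$ be its average over $[0,\eta]$.

Take $h=\eta^2\mathbf1_U$, where $U$ is a set of free coordinates. By Lemma A5, every maximizer at the field $t+\zeta\mathbf1+h$ is at most $q^*(\zeta+2\eta^2)$. Therefore
$$
\hat{\mathcal B}_G(t+h)-\hat{\mathcal B}_G(t)\le\tfrac12h\cdot(\hat q+2\eta\mathbf1).
$$
By (6) and maximality, for $\xi\le2\epsilon$,
$$
\tfrac12h\cdot q(t,\xi)\le\Phi_G(t+h,\xi)-\Phi_G(t,\xi)\le\tfrac12h\cdot(\hat q+4\eta\mathbf1)+C\eta^3N.
$$
Choosing $U$ to be the free coordinates with $q_i>\hat q_i$ gives $\sum_i(q_i(t,\xi)-\hat q_i)_+\le C\eta N$. Monotonicity in $\xi$ and Proposition 6 now yield
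$$
\sum_{e\in G}M(\Phi_G-\Phi_{G\setminus e})(t,0)\le\sum_{e\in G}\Psi(\hat q_e)+C\eta n+o(n). \tag{8}
$$

Next let $q'$ maximize $\mathcal B_{G\setminus e}(t+\zeta\mathbf1;\cdot)$. For large $M$, the function $\frac12\eta^2\sum_iq_i-\Psi(q_e)/M$ is strictly increasing in every coordinate. So Lemma A5 gives $q'\ge q^*(\zeta-\eta^2)$. Use $q'$ as a trial point for $G$, average over $\zeta$ and apply (7):
$$
M(\hat{\mathcal B}_G-\hat{\mathcal B}_{G\setminus e})(t)\ge\Psi(\hat q_e)-C\eta.
$$
By maximality, each term on the left of (8) is therefore at least $\Psi(\hat q_e)-C\eta+\sqrt\eta$. Again $|G|\le C\sqrt\eta\,n$, so the maximum value is at most $C\sqrt\eta\,N$. Evaluating at $(E,t^0)$ gives
$$
\Phi_E(t^0,0)\le\mathcal B_E(t^0)+C\sqrt\eta\,N.
$$
Letting $\eta\to0$ proves Theorem 1(a) in the finite case. ∎

## 5 Removing the Random Factors

### 5.1 Strategy

The next proposition says that the entropy added by attaching a vertex does not depend on whether its edges carry random signs.

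**Proposition 7.** *Consider a system in which the vertices of $A\subset V$ are isolated. For $i\in A$, let $L_i$ be a family of at most $\Delta M$ disjoint nonempty subsets of $V\setminus A$, each with fewer than $p$ elements. Assume that the unions $K_i=\bigcup L_i$ are $R$-scattered, with $R=\sqrt M$.*

*Let $Y_i$ be observations on the new edges $\{i\}\cup f$, $f\in L_i$. Each new edge is either plain or has independent uniform signs as its factors. Then there are numbers $G_i(\xi)$, not depending on which new edges are plain, such that*
$$
\overline{\sum_{i\in A}|H(Y_i\mid\mathcal D,F)-G_i|}=o(\mathcal N),\qquad\mathcal N=NR+|A|M.
$$
*Here $F$ includes the new factors.*

We first deduce Theorem 1(b). Declare each vertex *absent* independently with probability $\rho=M^{-1/2}$. Declare each remaining vertex *signed* with probability $\theta$. Delete the edges that meet an absent vertex. Give independent uniform signs to the remaining edges that meet a signed vertex.

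Let $h(\theta)$ be $H(Y\mid F,S,\text{pins})$, averaged over these choices and over $\xi$. Let $A$ be the absent set. Let $H_i^{\rm s}$ and $H_i^{\rm u}$ be the entropy added by restoring $i\in A$ alone, as a signed or an unsigned vertex. Differentiating the product measure gives
$$
h'(\theta)=\frac{1-\rho}\rho\,\mathbb E\sum_{i\in A}\overline{H_i^{\rm s}-H_i^{\rm u}}. \tag{9}
$$

Call a vertex *bad* if it has more than $2p\Delta R$ neighbours in $A$, or if it shares more than $2\kappa_MR+M^{1/4}$ neighbours in $A$ with another vertex. Chernoff's bound and a union over $O(M^2)$ vertices show that this has probability at most $CM^2e^{-cM^{1/4}}$.

Each term of (9) is $O(M)$, so the vertices $i$ with a bad neighbour contribute negligibly. The neighbourhoods of the other vertices of $A$ are $R$-scattered. Since $\mathbb E\mathcal N\le2\rho n$, Proposition 7 gives $h'(\theta)=o(n)$, uniformly in $\theta$.

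Finally,
$$
I(X;Y,S\mid F)=M\sum_iI_{\rm in}(t_i)+H(Y\mid F,S)-\sum_eH(y_e\mid T_e). \tag{10}
$$
By the central limit theorem, the last sum is the same in the two models up to $o(n)$. The deleted edges change the middle term by $O(\rho n)$, and the pins change it by at most $2\epsilon H(x)n$. Letting $\epsilon\to0$, we see that (b) follows from (a).

It remains to prove Proposition 7.

### 5.2 Gaussian form of the cavity fields

Write $U=(u_i)_{i\in A}$ for the signal on $A$. Let $X^\circ$ and $\mathcal D^\circ$ be the signal and data on $V\setminus A$; they are independent of $U$. In this subsection we fix the new signs, and all bounds are uniform in them. We suppress the index $i$ on $F_{f\mu}$ and $T_f$.

Put $m_{f\mu}=\prod_{j\in f}m_{j\mu}$. With independent standard normals $Z_f$, define
$$
\tilde T_f=\frac1{\sqrt M}\sum_\mu u_{i\mu}F_{f\mu}m_{f\mu}+\sqrt{1-q_f}\,Z_f.
$$
We claim that, for the conditional laws given $(\mathcal D^\circ,U)$,
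$$
\overline{\sum_{i\in A}\mathbb E\,d_1\big((T_f)_{f\in L_i},(\tilde T_f)_{f\in L_i}\big)}=o(\mathcal N). \tag{11}
$$
The proof adds the columns one at a time and remembers only the running sums.

**Step 1: running sums.** Let $\delta=\delta_M\to0$ sufficiently slowly, and start from $W_{i0}=0\in\mathbb R^{L_i}$. At step $\mu$, let $\mathcal G_\mu$ consist of:

- $\mathcal D^\circ$ and the first $\mu-1$ columns of $U$;
- the current sums $(W_{i,\mu-1})_{i\in A}$;
- fresh pins of $X^\circ$, at a known rate drawn uniformly from $[\delta,2\delta]$.

Earlier sums and earlier fresh pins are not retained. Define
$$
\eta_{i\mu}=\big(F_{f\mu}(x_{f\mu}-\mathbb E[x_{f\mu}\mid\mathcal G_\mu])\big)_{f\in L_i},\qquad B_{i\mu}=u_{i\mu}\eta_{i\mu}/\sqrt M.
$$
Let $W_{i\mu}$ be $W_{i,\mu-1}+B_{i\mu}$, rounded coordinatewise to $M^{-2}\mathbb Z$.

The sums have $O(NR)$ coordinates, so their entropy is $O(NR\log M)=o(n)$. Thus $I(X^\circ;\mathcal G_\mu\mid\mathcal D^\circ)=o(n)$, uniformly in $\mu$.

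The law of $(X^\circ,\mathcal G_\mu)$ is invariant under permutations of the columns $\mu,\dots,M$. So Lemma 2 bounds $\overline{\sum_jI(x_{j\mu};\mathcal G_\mu\mid\mathcal D^\circ)}$ by $\min\{CN,\ o(n)/(M-\mu+1)\}$. Summing over $\mu$,
$$
\overline{\sum_{j\notin A}\sum_\mu I(x_{j\mu};\mathcal G_\mu\mid\mathcal D^\circ)}=o(n). \tag{12}
$$

**Step 2: conditional moments.** Put
$$
\gamma_{i\mu}=\frac{\delta^{-4p}}M\sum_{j\ne k\in K_i}I(x_{j\mu};x_{k\mu}\mid\mathcal G_\mu).
$$
Apply Lemma 1(i) to the fresh pins. Each pair lies in $o(R)$ of the sets $K_i$, so for slowly decreasing $\delta$,
$$
\sum_{i,\mu}\gamma_{i\mu}\le C\delta^{-4p-1}\,o(R)\,N=o(NR). \tag{13}
$$

Let $v_{f\mu}=\prod_{j\in f}\mathbb E[x_{j\mu}^2\mid\mathcal D^\circ]-m_{f\mu}^2\ge0$. By Lemma 1(ii) and (13), the first two moments of $x_{f\mu}$ given $\mathcal G_\mu$ approximately factorize over $j\in f$. By (12), each factor may then be conditioned on $\mathcal D^\circ$ instead. This gives
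$$
\overline{\sum_{i,f,\mu}\mathbb E\Big[(\mathbb E[x_{f\mu}\mid\mathcal G_\mu]-m_{f\mu})^2+({\rm Var}(x_{f\mu}\mid\mathcal G_\mu)-v_{f\mu})^2\Big]}=o(NRM). \tag{14}
$$

Fix $i,\mu$ and drop them from $\eta$ and $\gamma$. Let $\eta'$ be a conditionally independent copy of $\eta$ given $\mathcal G_\mu$. Lemma 1(ii) gives
$$
\sum_{f\ne f'}\mathbb E\,{\rm Cov}(\eta_f,\eta_{f'}\mid\mathcal G_\mu)^2\le CM\gamma. \tag{15}
$$
Hence $\mathbb E(\eta\cdot\eta')^2\le CM(1+\gamma)$. Moreover,
$$
\mathbb E(\eta\cdot\eta')^4=\sum_{f_1,\dots,f_4}\mathbb E\,\mathbb E[\eta_{f_1}\eta_{f_2}\eta_{f_3}\eta_{f_4}\mid\mathcal G_\mu]^2\le CM^2+CM^3\gamma.
$$
Indeed, there are $O(M^2)$ terms in which every index is repeated. In any other term some centred factor occurs once. That term is a squared covariance between disjoint sets of entries, to which Lemma 1(ii) applies. By Cauchy–Schwarz,
$$
\mathbb E|\eta\cdot\eta'|^3\le CM^2\sqrt{(1+\gamma)(\gamma+1/M)}. \tag{16}
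$$

**Step 3: replacement.** Let $\tilde B_{i\mu}=M^{-1/2}u_{i\mu}(\sqrt{v_{f\mu}}\,\varepsilon_{f\mu})_{f\in L_i}$, with fresh uniform signs $\varepsilon_{f\mu}$. Condition on $(\mathcal D^\circ,U)$. Fix $\beta>0$ and a smoothed test function $\phi$ as in Lemma A3.

Consider the telescoping sequence $\mathbb E\,\phi(W_{i\mu}+\sum_{\nu>\mu}\tilde B_{i\nu})$, $0\le\mu\le M$. Rounding contributes $O(1)$ in total. At step $\mu$, condition also on $\mathcal G_\mu$ and on the later $\tilde B_{i\nu}$. Columns $\mu,\dots,M$ of $U$ are independent of $(X^\circ,\mathcal G_\mu)$. So $\eta_{i\mu}$ keeps its conditional law given $\mathcal G_\mu$, and $B_{i\mu}$ is centred.

Apply Lemma A3 to $B_{i\mu}$ and to $\tilde B_{i\mu}$. Uniformly in $\phi$, there are two errors.

- The second-order terms differ by at most $CM^{-1/2}\|{\rm Cov}(\eta_{i\mu}\mid\mathcal G_\mu)-{\rm diag}(v_{f\mu})\|_F$.
- By (16), and a direct computation for $\tilde B_{i\mu}$, the remainder bounds have expectation at most $C_\beta(\gamma_{i\mu}^{1/4}+\gamma_{i\mu}^{1/2}+M^{-1/4})$.

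Sum over the $|A|M$ pairs $(i,\mu)$ and average. By (13)–(15) and Hölder's inequality, the total is $o(\mathcal N)$. Apply Lemma A2 and let $\beta\to0$. We conclude that $W_{iM}$ can be replaced by $\sum_\mu\tilde B_{i\mu}$ at total $d_1$ cost $o(\mathcal N)$.

**Step 4: mean and variance.** Up to rounding,
$$
T_f=\frac1{\sqrt M}\sum_\mu u_{i\mu}F_{f\mu}m_{f\mu}+(W_{iM})_f+\frac1{\sqrt M}\sum_\mu u_{i\mu}F_{f\mu}\big(\mathbb E[x_{f\mu}\mid\mathcal G_\mu]-m_{f\mu}\big).
$$
The terms of the last sum are orthogonal, because $u_{i\mu}$ is centred and independent of $\mathcal G_1,\dots,\mathcal G_\mu$. By (14), these sums have total $L^1$ norm $o(NR)$.

The coordinates of $\sum_\mu\tilde B_{i\mu}$ are conditionally independent. Each is within $o(1)$ in $d_1$ of a centred normal with variance $M^{-1}\sum_\mu u_{i\mu}^2v_{f\mu}$. On average this variance is $1-q_f+o(1)$, for three reasons.

- The law of large numbers replaces $u_{i\mu}^2$ by $1$.
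- Lemma 1 replaces $\prod_{j\in f}\mathbb E[x_{j\mu}^2\mid\mathcal D^\circ]$ by $\mathbb E[x_{f\mu}^2\mid\mathcal D^\circ]$, whose average over $\mu$ tends to $1$.
- Proposition 5 gives $M^{-1}\sum_\mu m_{f\mu}^2\approx q_f$.

This proves (11).

### 5.3 Independence of the signs

For a fixed bounded array $a=(a_{f\mu})$, generate outputs $\tilde y_f$ from the inputs $M^{-1/2}a_f\cdot u_i+\sqrt{1-q_f}\,Z_f$. Let $\mathcal H_i(a)$ be their joint entropy given the side information and pins of vertex $i$.

Given $U$, the side information and pins on $A$ are independent of everything used in Section 5.2. So (11) couples $Y_i$ with these outputs, with $o(\mathcal N)$ disagreements in total. By Lemma A1, we may replace $H(Y_i\mid\mathcal D,F)$ by $\mathbb E\,\mathcal H_i(a)$, where $a_{f\mu}=F_{f\mu}m_{f\mu}$.

Changing $a_f$ to $a_f'$ changes the input by $|a_f-a_f'|/\sqrt M$ in $L^2$. By Proposition 5 and Lemma A1, we may therefore replace $m$ by $m^\otimes$, again at total cost $o(\mathcal N)$.

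Now include the randomness of the new signs. The sets in $L_i$ are disjoint, so the entries $a_{f\mu}$ are independent and bounded, with mean $0$ and variance $q_f$. This holds whichever edges are plain.

By the chain rule, $\mathcal H_i(a)$ is the sum of a term that does not involve $a_f$ and the term $-\mathbb E\sum_yp_y\log p_y$. Here $p_y\ge c_0$ is the conditional probability of $\tilde y_f=y$ given the other outputs and the side data. It averages a smooth function of $M^{-1/2}a_f\cdot u_i$ over a posterior that does not involve $a_f$. Hence
$$
\partial^3\mathcal H_i/\partial a_{f\mu}^3=O(M^{-3/2}).
$$
Exchange the $O(M^2)$ entries one at a time. Their first two moments agree, so $\mathbb E\,\mathcal H_i$ changes by $O(\sqrt M)$. Take $G_i$ to be its value when all new edges carry signs. This proves Proposition 7. ∎

## 6 Analysis of Specific Graphs

### 6.1 Irregular graphs

The minimizer of (2) gives the optimal error at each vertex. Let $1-q_i(\zeta)$ be the minimum mean square error of $x_{i\mu}$ at the field $t+\zeta\mathbf1$, without pins. Let $q^*(\zeta)$ be any minimizer of $\mathcal F$ at that field.

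**Corollary 8.** *Under the hypotheses of Theorem 1, $\int_0^1\sum_i|q_i(\zeta)-q_i^*(\zeta)|\,d\zeta=o(N)$.*

*Proof.* Raise the field by $h=\delta\mathbf1_U$, with $U\subset V$. By I-MMSE, $\Phi_E$ increases by an amount between $h\cdot q(\zeta)/2$ and $h\cdot q(\zeta+2\delta)/2$. By Lemma A5, the same holds for $\mathcal B_E$ with $q^*$ in place of $q$.

By Theorem 1, the two increments differ by $o(N)$, uniformly in $U$. Hence $\sum_i(q_i(\zeta)-q_i^*(\zeta+2\delta))_+=o(N)$, and likewise with $q$ and $q^*$ interchanged. Both functions are monotone, so after integration the shifts cost $O(\delta N)$. Let $\delta\to0$. ∎

For the Gaussian prior, $\Lambda(q)=-\frac12[q+\log(1-q)]$. For Gaussian noise, $\Psi(1)-\Psi(Q)=\frac12\log(1+\lambda^2(1-Q))$. In this case the minimizer solves the equations of state
$$
\frac{q_i}{1-q_i}=t_i+\frac1M\sum_{e\ni i}\frac{\lambda^2q_{e\setminus i}}{1+\lambda^2(1-q_e)}.
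$$

### 6.2 Regular graphs

**Corollary 9.** *In Theorem 1, let all edges have size $p$, let all degrees be $(\alpha+o(1))M$, and let $t=0$. Then*
$$
\frac{I(X;Y\mid F)}{NM}\longrightarrow\min_{q\in[0,1]}\Big\{\Lambda(q)+\frac\alpha p\big[\Psi(1)-\Psi(q^p)\big]\Big\}. \tag{17}
$$

*Proof.* The inequality of arithmetic and geometric means gives $q_e\le p^{-1}\sum_{i\in e}q_i^p$. Since $\Psi$ is convex and nondecreasing, $\Psi(q_e)\le p^{-1}\sum_{i\in e}\Psi(q_i^p)$. So a constant vector minimizes (2), up to $o(N)$. ∎

With Gaussian noise and the Ising or Gaussian prior, (17) is the homogeneous replica prediction of [1]. Its value is thus shared by every regular pattern that satisfies our hypotheses.

### 6.3 Random regular graphs

**Corollary 10.** *Let $E$ be a uniformly random $c$-regular $p$-uniform hypergraph, with $c/M\to\alpha>0$ and $N/M\to\infty$. Then (17) holds in probability for both models.*

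*Proof.* For a set $E_0$ of $O(c)$ edges and $e\notin E_0$, we claim that
$$
\mathbb P(e\in E\mid E_0\subset E)\le Cc/N^{p-1}. \tag{18}
$$
We use the row–column switching of [21]. Given $E\supset E_0\cup\{e\}$, pick $p-1$ further edges outside $E_0$, so that no two of the $p$ edges contain equal or neighbouring vertices. Each pick excludes $O(c^2)=o(Nc)$ edges, so there are at least $(Nc/2p)^{p-1}$ choices.

Write the $p$ edges as the rows of a square array and replace them by its columns. The result is regular, contains $E_0$ and omits $e$. Each such hypergraph arises in at most $(p!\,c)^p$ ways. This proves (18).

By (18), the expected number of pairs of edges sharing two vertices is $O(c^2)=o(NM)$. Delete these edges.

Suppose that $j,j'$ still have $\kappa M$ common neighbours. Then at least $k=\lfloor\kappa M/p\rfloor-1$ edges through $j'$ avoid $j$ and contain a neighbour of $j$ other than $j'$. Given the edges through $j$, there are at most $pcN^{p-2}$ candidates. By (18), the probability is at most $(Cc^2/kN)^k$, which is $o(N^{-2})$ for each fixed $\kappa>0$. A union bound over $j,j'$ finishes the proof. ∎

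### 6.4 Graphs with many short loops

*Proof of Theorem 2.* By [20], $I_{\rm in}''(r)=-\frac12\mathbb E\,{\rm Var}(x\mid\sqrt r\,x+z)^2\ge-\frac12\mathbb Ex^4$. Hence $\Lambda(q)\ge q^2/(4\,\mathbb Ex^4)$. Also $\Psi(q_iq_j)\le\lambda^2(q_i^2+q_j^2)/4$. So $q=0$ minimizes $\mathcal F$.

Let $G$ have i.i.d. $N(0,1+\lambda^2)$ entries indexed by $E$. Then (3) says that
$$
D_{\rm KL}(Y\,\|\,G)=\tfrac12|E|\log(1+\lambda^2)-I(X;Y)=o(NM).
$$
Talagrand's inequality [22] provides a coupling with $\mathbb E|Y-G|^2\le2(1+\lambda^2)D_{\rm KL}(Y\,\|\,G)$. Let $\mathbf Y,\mathbf G,\mathbf T$ be the corresponding symmetric matrices, divided by $\sqrt M$ and set to zero outside $E$. Thus $\mathbb E\|\mathbf Y-\mathbf G\|_F^2=o(N)$.

We next show that $\mathbb E\,{\rm tr}\,\mathbf T^6=O(N)$. There are $O(NM^{v-1})$ closed 6-walks on $v$ distinct vertices. Expand each step of a walk over $\mu$. A term is nonzero only if the steps with any given label form a multigraph with no vertex of degree one. Each label class then contains a cycle.

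The cycle space of the walk has dimension $7-v$, so at most $7-v$ labels occur. The normalization is $M^{-6}$, and the total is $O(N)$. For matrices with independent Gaussian entries the same bound holds, because every edge must be repeated and so $v\le4$. Hence $\mathbb E\,{\rm tr}\,\mathbf Y^6$ and $\mathbb E\,{\rm tr}\,\mathbf G^6$ are $O(N)$.

Hölder's inequality for Schatten norms now gives $\mathbb E\,{\rm tr}\,\mathbf Y^4-\mathbb E\,{\rm tr}\,\mathbf G^4=o(N)$.

On the other hand, the product of $y_e$ around a 4-cycle has mean $\lambda^4/M$. For two adjacent edges, $\mathbb E\,y_e^2y_{e'}^2=(1+\lambda^2)^2+O(1/M)$. If $C_4$ is the number of 4-cycles, it follows that
$$
\mathbb E\,{\rm tr}\,\mathbf Y^4-\mathbb E\,{\rm tr}\,\mathbf G^4=8\lambda^4C_4/M^3+O(N/M).
$$
Therefore $C_4=o(NM^3)$. ∎

In the setting of Theorem 2, our results are sharp on two families.

- **Random regular graphs.** A $c$-regular graph has $8C_4\ge c^4-2Nc^2$. So (17) holds if and only if $N/M\to\infty$.
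- **Hamming graphs.** On $\{1,\dots,k\}^d$, join words that differ in one letter, with $d(k-1)\sim\alpha M$. Two vertices have at most $\max(k-2,2)$ common neighbours, and for bounded $d$ there are of order $NM^3$ four-cycles. So (17) holds if and only if $d\to\infty$.

Taking $d$ large but fixed shows that $\kappa_M$ in Theorem 1(b) cannot be replaced by any positive constant.

## 7 Conclusions

The site-dependent replica functional gives the exact mutual information on every sampling pattern that meets a condition on pairs of vertices. With side information, it also gives the error at each vertex. The superpolynomial size required in [1] is unnecessary, and so are the randomness and regularity of the graph.

Several questions remain. For $p=2$, we do not decide the graphs that have $o(NM^3)$ four-cycles but in which most vertices share a positive fraction of their neighbours with some other vertex. For $p\ge3$, we do not expect hypothesis (b) to be necessary. We obtain no rate of convergence, and we do not analyse the message passing algorithms of [1].

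## Appendix A. Some analytic tools

**Lemma A1 (Fano).** *Let $Y,Y'$ have at most $Ck$ coordinates in a fixed finite alphabet, and expected Hamming distance at most $\eta k$. Then $H(Y\mid Y')\le\varpi(\eta)k$. Consequently $|H(Y\mid W)-H(Y'\mid W)|\le\varpi(\eta)k$ for every $W$.*

This is Fano's inequality in each coordinate, followed by concavity. By concavity it also applies to sums and averages of such entropies.

**Lemma A2.** *For laws on $\mathbb R^d$, let $d_2$ be the largest difference of expectations over smooth $\varphi$ with $|\nabla\varphi|\le\sqrt d$ and $\|\nabla^2\varphi\|_{\rm op}\le1$. Then $d_1\le C\delta d+d_2/\delta$ for $0<\delta\le1$.*

*Proof.* By Lasry–Lions regularization [23], an $L$-Lipschitz function is uniformly within $C\delta L^2$ of an $L$-Lipschitz function whose gradient is $\delta^{-1}$-Lipschitz. A function that is 1-Lipschitz for $\ell^1$ has $L\le\sqrt d$. Mollify, and apply Kantorovich duality. ∎

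**Lemma A3.** *Let $\varphi$ be as in Lemma A2, and put $\phi=\mathbb E\,\varphi(\cdot+\beta Z)$ with $Z$ standard Gaussian. Let $B$ be a centred random vector with $|B|\le b$, and let $B'$ be an independent copy. Then, for every $w$,*
$$
\big|\mathbb E\,\phi(w+B)-\phi(w)-\tfrac12\langle\nabla^2\phi(w),{\rm Cov}\,B\rangle\big|\le C_{\beta,b}\sqrt{d\,\mathbb E|B\cdot B'|^3}.
$$

*Proof.* The function $\phi$ is entire, so the left side equals $|\sum_{k\ge3}\langle\nabla^k\phi(w),\mathbb EB^{\otimes k}\rangle/k!|$. Parseval's identity for the Hermite expansion of $\nabla^2\varphi(w+\beta Z)$ gives
$$
\sum_{k\ge2}\frac{\beta^{2(k-2)}}{(k-2)!}\|\nabla^k\phi(w)\|_F^2\le d.
$$
Also $\|\mathbb EB^{\otimes k}\|_F^2=\mathbb E(B\cdot B')^k\le b^{2(k-3)}\,\mathbb E|B\cdot B'|^3$. Apply Cauchy–Schwarz. ∎

**Lemma A4.** *For a smooth finite-output channel as in Section 3, $\Psi$ is nondecreasing, convex and Lipschitz, and $q\mapsto\Psi(q_e)$ is supermodular.*

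*Proof.* Let $(g_Q)$ be a Brownian motion. Put $p_y=\mathbb E[P_{\rm out}(y\mid g_1)\mid g_Q]$, and define $p_y'$ in the same way from the derivative of $P_{\rm out}(y\mid\cdot)$. Itô's formula gives
$$
\Psi'(Q)=\tfrac12\sum_y\mathbb E\,(p_y')^2/p_y\in[0,C].
$$
This is nondecreasing in $Q$, because $(p_y,p_y')$ is a martingale and $(a,b)\mapsto b^2/a$ is convex. Finally, $\partial_{q_i}\Psi(q_e)=\Psi'(q_e)q_{e\setminus i}$ is nondecreasing in the other coordinates. ∎

By Appendix B, a general $\Psi$ is a uniform limit of such functions. It is therefore continuous, and has all these properties except possibly the Lipschitz bound.

**Lemma A5** (cf. [15]). *Suppose that $\mathcal B$ is supermodular on $[0,1]^N$, and that $\mathcal B'$ is $\mathcal B$ plus a function strictly increasing in each coordinate. If $q$ maximizes $\mathcal B$ and $q'$ maximizes $\mathcal B'$, then $q\le q'$.*

*Proof.* We have $\mathcal B(q\vee q')-\mathcal B(q')\ge\mathcal B(q)-\mathcal B(q\wedge q')\ge0$. If $q\vee q'\ne q'$, then $\mathcal B'(q\vee q')>\mathcal B'(q')$, a contradiction. ∎

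## Appendix B. Reduction to the finite case

We make three approximations in turn. Each changes both sides of (3) by an arbitrarily small multiple of $N$, for large $M$.

**Quantizing the output.** Choose a finite quantization $[y]$ with $I(g;y\mid[y])\le\gamma$. By data processing, $\Psi$ changes uniformly by at most $\gamma$. The mutual information decreases by at most
$$
\sum_eI(T_e;y_e\mid[y_e])=\sum_e\big(I(T_e;y_e)-I(T_e;[y_e])\big)\le(\gamma+o(1))|E|.
$$
The last step uses Assumption 3 and the central limit theorem for $T_e$.

**Smoothing the channel.** Choose a smooth, strictly positive channel, constant near $\pm\infty$, whose mean total variation distance from the quantized channel at input $g$ is at most $\gamma$. At input $T_e$ this distance is at most $\gamma+o(1)$. By Lemma A1 and (10), the mutual information changes by $\varpi(\gamma)n$, and $\Psi$ changes uniformly by $\varpi(\gamma)$.

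**Discretizing the prior and the factors.** Replace $x$ and $F$ by finite-valued functions $\check x$ and $\check F$ of them, with the same means and variances and with $L^2$ error at most $\gamma$. Then $\mathbb E(T_e-\check T_e)^2\le C\gamma^2$. By Lemma A1, we may replace $Y$ by $\check Y$ in (10). We may then replace $F$ by $\check F$ at no cost.

To replace $S$ by $\check S=\sqrt t\,\check x+z$, let $\tilde S$ be $S$ plus independent $N(0,\gamma)$ noise. As in the proof of Lemma 3,
$$
H(\check Y\mid\check F,\check S)\le H(\check Y\mid\check F,\tilde S)+\frac{\mathbb E|S-\check S|^2}{2\gamma}\le H(\check Y\mid\check F,S)+C\gamma n.
$$
The reverse inequality is proved in the same way. The same argument shows that $I_{\rm in}(r)$ changes by $O(\gamma)$, uniformly for bounded $r$.

Finally, by Lemma A4, the function $\mathcal F-\sum_i\Lambda(q_i)$ is $r_0/2$-Lipschitz in each coordinate, with $r_0$ independent of the prior. Restrict the supremum defining $\Lambda$ to $r\le r_0$. This leaves $\Lambda$ unchanged up to some point, and makes it affine with slope $r_0/2$ beyond that point. So $\min\mathcal F$ is unchanged. It therefore depends on $I_{\rm in}$ only through its values on $[0,r_0]$, and discretization changes it by $O(\gamma N)$.

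This completes the proof of Theorem 1. ∎
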